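# STRONG CONVERGENCE AND WEAK DIVERGENCE THEOREMS FOR GENERALIZED HYBRID MAPPINGS IN UNIFORMLY SMOOTH BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalized hybrid mappings, defined by the usual inequality between squared distances, outside Hilbert spaces. We first show that Baillon's mean convergence theorem fails for them in certain uniformly convex and uniformly smooth renormings of a Hilbert space, of arbitrarily small distortion, even for continuous mappings of bounded closed convex sets. We then prove that Halpern's iteration, with no averaging and under Wittmann's conditions on the weights $\alpha_n$, converges strongly for every generalized hybrid self-mapping with a fixed point of a closed convex subset of a uniformly smooth Banach space or a Hadamard space. If the mapping is not nonexpansive, $\alpha_n\to0$ and $\sum\alpha_n=\infty$ suffice. This answers a question of Hojo and Takahashi.

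*2020 Mathematics Subject Classification.* 47H09, 47H25, 47J26.

*Key words and phrases.* Generalized hybrid mapping, mean ergodic theorem, Halpern's iteration, uniformly smooth Banach space, Hadamard space.

## 1 Introduction

Let $(C,d)$ be a metric space, let $T:C\to C$, and write $F(T)$ for the set of fixed points of $T$. Recall that $T$ is *nonexpansive* if $d(Tx,Ty)\le d(x,y)$ for all $x,y$. Two classical theorems on such mappings were found in Hilbert spaces and later carried to Banach spaces. The first is due to Baillon [4] and, in the following form, to Bruck [6] and Reich [14].

**Theorem 1.1.** *Let $C$ be a closed convex subset of a uniformly convex Banach space with a Fréchet differentiable norm, and let $T:C\to C$ be nonexpansive with $F(T)\ne\emptyset$. For each $x\in C$, the means $\frac1n\sum_{k=0}^{n-1}T^kx$ converge weakly to a fixed point.*

The second concerns the iteration of Halpern [9],
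$$x_1,u\in C,\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n,\qquad 0\le\alpha_n\le1. \tag{1.1}$$
In a Hadamard space, the convex combination is taken along the geodesic. See Wittmann [21] for Hilbert spaces, Shioji and Takahashi [17] together with Reich [15] for Banach spaces, and Saejung [16] for Hadamard spaces.

**Theorem 1.2.** *Let $C$ be a closed convex subset of a uniformly smooth Banach space or of a Hadamard space, and let $T:C\to C$ be nonexpansive with $F(T)\neq\emptyset$. If $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$, then the sequence (1.1) converges strongly to a fixed point.*

Kocourek, Takahashi and Yao [12], working in Hilbert spaces, called $T$ *generalized hybrid* if, for some $\alpha,\beta\in\mathbb R$,
$$\alpha\,d(Tx,Ty)^2+(1-\alpha)\,d(x,Ty)^2\le\beta\,d(Tx,y)^2+(1-\beta)\,d(x,y)^2 \tag{1.2}$$
for all $x,y\in C$. We use this definition in every metric space; see [11] for Banach spaces. We do not consider the variant in which $d^2$ is replaced by a Bregman distance. The choices $(\alpha,\beta)=(2,1)$ and $(\frac32,\frac12)$ give the *nonspreading* and the *hybrid* mappings. These need not be continuous.

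Hojo and Takahashi [10], extending work of Kurokawa and Takahashi [13], proved two theorems for generalized hybrid mappings in Hilbert spaces. One is of Baillon's type. The other gives strong convergence of (1.1) when $Tx_n$ is replaced by $\frac1n\sum_{k<n}T^kx_n$. They left open whether Halpern's theorem itself holds. Later results, such as those of [7] for nonspreading mappings, replace $T$ by a convex combination of $T$ and the identity.

In this paper, we determine whether Theorems 1.1 and 1.2 remain true for generalized hybrid mappings. Theorem 1.1 does not: it fails for continuous nonspreading mappings and for continuous hybrid mappings, with norms arbitrarily close to a Hilbert norm (Theorem 4.2). The examples of Genel and Lindenstrauss [8] and of Bauschke and Tung [5] rule out strong convergence in Hilbert spaces. Ours also uses a slowly moving orbit, but here weak convergence itself is lost. Theorem 1.2, on the other hand, remains true in its full generality (Theorem 5.3). Its last condition on $\{\alpha_n\}$, which cannot simply be dropped for nonexpansive mappings [18], is unnecessary for all other generalized hybrid mappings.

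## 2 Preliminaries

All Banach spaces are real, and $\rightharpoonup$ denotes weak convergence. Let $E$ be uniformly smooth. Then $E$ is reflexive, $E^*$ is uniformly convex, and the duality mapping $J$, which is the derivative of $\frac12\|\cdot\|^2$, is uniformly continuous on bounded sets. Moreover,
$$\|y\|^2-\|x\|^2\le2\langle y-x,Jy\rangle\qquad(x,y\in E). \tag{2.1}$$

A Hadamard space is a complete geodesic space in which
$$d(tx+(1-t)y,z)^2\le t\,d(x,z)^2+(1-t)\,d(y,z)^2-t(1-t)\,d(x,y)^2 \tag{2.2}$$
for $0\le t\le1$. In such a space, the nearest point projection onto a nonempty closed convex set is well defined and nonexpansive. Also, for every bounded sequence $\{y_n\}$, the function $\limsup_nd(y_n,\cdot)^2$ has a unique minimizer on each nonempty closed convex set.

Following Aoyama and Kohsaka [3], we call $T$ *$a$-nonexpansive* if
$$d(Tx,Ty)^2\le a\,d(Tx,y)^2+a\,d(x,Ty)^2+(1-2a)\,d(x,y)^2 \tag{2.3}$$
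for all $x,y\in C$. **We always assume $0<a<1$ and put $b=1-a$.** Inequality (2.3) is (1.2) with $(\alpha,\beta)=(1/b,a/b)$. Nonspreading mappings correspond to $a=\frac12$, and hybrid mappings to $a=\frac13$.

An *approximate fixed point sequence* is a bounded sequence $\{y_n\}$ in $C$ with $d(y_n,Ty_n)\to0$. If $T$ is generalized hybrid, then putting $x=y_n$ in (1.2) gives
$$d(y_n,Ty)^2\le d(y_n,y)^2+o(1)\qquad\text{for each }y\in C. \tag{2.4}$$
In particular, $d(p,Ty)\le d(p,y)$ for $p\in F(T)$. We shall also use the following fact.

**Lemma 2.1** (see [2]). *Let $s_n\ge0$, $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$ and $\limsup\gamma_n\le0$. If $s_{n+1}\le(1-\alpha_n)s_n+\alpha_n\gamma_n$ for all $n$, then $s_n\to0$.*

## 3 Asymptotic Regularity Theorem

In this section, we work in metric spaces. Suzuki [19] proved asymptotic regularity of bounded orbits for a class of mappings containing the nonspreading ones. We need perturbed orbits, and also the range $a>\frac12$, where (2.3) has a negative coefficient. The following maximum principle covers both.

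**Lemma 3.1.** *Let $f(i,j)$, $0\le i\le j$, be a bounded array with $f(i,i)=0$ and*
$$f(i,j)\le af(i+1,j)+af(i,j+1)+(1-2a)f(i+1,j+1)\qquad(i<j).$$
*Then $f(0,1)\le0$.*

*Proof.* For $i<j$, define $g(i,j)$ by $f(i,j)=af(i+1,j)+bg(i,j)$. Since $a^2+1-2a=b^2$, the hypothesis becomes
$$g(i,j)\le ag(i,j+1)+bf(i+1,j+1).$$
Put $f_k=\sup_if(i,i+k)$ and $g_k=\sup_ig(i,i+k)$. Then $f_0=0$ and, for $k\ge1$,
$$f_k\le af_{k-1}+bg_k,\qquad g_k\le ag_{k+1}+bf_k.$$
Adding these inequalities shows that $g_k-f_{k-1}$ is nondecreasing. The second one then gives $g_{k+1}-g_k\ge b(g_{k+1}-f_k)\ge bg_1$. As $\{g_k\}$ is bounded, $g_1\le0$. Hence $f_1\le bg_1\le0$. ☐

**Theorem 3.2.** *Let $T$ be an $a$-nonexpansive self-mapping of a metric space. If $\{x_n\}$ is bounded and $d(x_{n+1},Tx_n)\to0$, then $d(x_n,Tx_n)\to0$.*

*Proof.* Otherwise $d(x_{n_l},x_{n_l-1})\ge\varepsilon>0$ along a subsequence. By a diagonal argument, we may assume that $f(i,j)=\lim_ld(x_{n_l-i},x_{n_l-j})^2$ exists for all $i,j\ge0$. Applying (2.3) to $x_{n_l-i-1}$ and $x_{n_l-j-1}$, we see that $f$ satisfies the hypotheses of Lemma 3.1. This contradicts $f(0,1)\ge\varepsilon^2$. ☐

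The next result reduces (1.2) to (2.3); compare [1] for Hilbert spaces.

**Theorem 3.3.** *A generalized hybrid self-mapping $T$ of a complete metric space with $F(T)\neq\emptyset$ is either nonexpansive or $a$-nonexpansive for some $a\in(0,1)$.*

*Proof.* Put $\lambda=1+\alpha-\beta$ and $\mu=\alpha+\beta-1$. Adding (1.2) to the inequality with $x$ and $y$ interchanged, we get
$$(\lambda+\mu)d(Tx,Ty)^2\le\mu\{d(Tx,y)^2+d(x,Ty)^2\}+(\lambda-\mu)d(x,y)^2. \tag{3.1}$$
If $\mu<0$, the choice $x=y$ gives $T=I$. If $\lambda>0$ and $\mu=0$, then $T$ is nonexpansive. If $\lambda,\mu>0$, then (2.3) holds with $a=\mu/(\lambda+\mu)$. For the remaining cases, fix $x$ and put $f(i,j)=d(T^ix,T^jx)^2$. This array is bounded because $F(T)\ne\emptyset$.

If $\lambda<0<\mu$, then Lemma 3.1 applies with $a=\mu/(\mu-\lambda)$. Thus $Tx=x$, and $T=I$.

Let $\lambda=0<\mu$. Then $f(i+1,j+1)+f(i,j)\le f(i+1,j)+f(i,j+1)$. Summation over $0\le i<n\le j<m$ gives $f(n,m)\le f(0,m)-f(0,n)$. So $\{T^nx\}$ is a Cauchy sequence; let $q$ be its limit. Putting $y=T^nx$ in (1.2) and using $\beta-\alpha=1$, we obtain $d(v,q)\le d(Tv,q)$ for every $v$. Hence $d(T^nx,q)$ is nondecreasing and tends to $0$. Again $T=I$.

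Finally, let $\mu=0$ and $\lambda\le0$, so that $\alpha\le0$. Then (1.2) gives
$$(1-\alpha)f(n,n+2)\le|\alpha|\{f(n+1,n+2)-f(n,n+1)\}.$$
If $\alpha=0$, we obtain $T^2=I$. In this case (1.2) reads $d(x,Ty)\le d(Tx,y)$, so $T$ is nonexpansive. If $\alpha<0$, then $\sum_nf(n,n+2)<\infty$, while (3.1) shows that $T$ does not decrease distances. Hence $T^2=I$, and $T$ is an isometry. ☐

Recall that a Banach space has *Opial's property* if $y_n\rightharpoonup v\ne y$ implies $\limsup\|y_n-v\|<\limsup\|y_n-y\|$. In such spaces, the means in [10, Theorem 3.1] are needed only for nonexpansive mappings.

**Theorem 3.4.** *Let $C$ be a closed convex subset of a reflexive Banach space with Opial's property. Let $T:C\to C$ be generalized hybrid but not nonexpansive, with $F(T)\ne\emptyset$. If $x_1\in C$ and $x_{n+1}=\alpha_nx_n+(1-\alpha_n)Tx_n$, where $\alpha_n\in[0,1]$ and $\alpha_n\to0$, then $\{x_n\}$ converges weakly to a fixed point.*

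*Proof.* For each $p\in F(T)$, the sequence $\|x_n-p\|$ is nonincreasing. By Theorems 3.2 and 3.3, $\{x_n\}$ is an approximate fixed point sequence. By (2.4) and Opial's property, each weak subsequential limit is a fixed point. Two distinct such limits $p,q$ would satisfy $\lim\|x_n-p\|<\lim\|x_n-q\|<\lim\|x_n-p\|$. ☐

## 4 Weak Divergence Theorem

In this section, we show that uniform convexity and uniform smoothness together cannot replace Opial's property. In fact, any sufficiently slow oscillation can be prescribed.

**Theorem 4.1.** *Let $0<a<1$ and $0<\varepsilon<1$, and let $\{w_n\}$ be a real sequence with $|w_n|\le1$ and $|w_{n+1}-w_n|\le1/n$. On the separable infinite-dimensional Hilbert space $(H,|\cdot|)$, there is a norm $\|\cdot\|$ with the following properties.*

(i) *For all $y,z\in H$, we have $(1-\varepsilon)|z|\le\|z\|\le(1+\varepsilon)|z|$ and*
$$(2-\varepsilon)\|z\|^2\le\|y+z\|^2+\|y-z\|^2-2\|y\|^2\le(2+\varepsilon)\|z\|^2.$$
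*In particular, the norm is uniformly convex and uniformly smooth.*

(ii) *There are a bounded closed convex set $C$, a continuous mapping $T:C\to C$ which is $a$-nonexpansive for $\|\cdot\|$ and has a fixed point, a point $x\in C$ and a vector $e\ne0$ such that $T^nx-w_ne\rightharpoonup0$.*

We take $H=\ell^2(\mathbb Z)\oplus\mathbb R$. Away from one orbit, $T$ acts on the first coordinate as a random walk. Along that orbit, the walk is renormalized. On nonnegative vectors, this leaves room of order $1/n$ in (2.3) for points which overlap the $n$-th point of the orbit. We use this room to move the second coordinate, and we bend the norm so that the other points do not notice the motion.

*Proof.* We write $|\cdot|$ for all Euclidean and Hilbert norms, and $|\cdot|_\infty$ for the supremum norm. The constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $a$ and on auxiliary choices that depend only on $a$. We shall take an integer $N$ sufficiently large and then $\delta\in(0,1)$ sufficiently small. The constants do not depend on $N$ or $\delta$.

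**Step 1. A normalized random walk.** On $\ell^2(\mathbb Z)$, put $(Rh)(j)=h(j-1)$, $\nabla=I-R$ and $A=aI+bR$. Then
$$|Ah|^2=|h|^2-ab|\nabla h|^2,\qquad |h|_\infty^2\le2|h|\,|\nabla h|. \tag{4.1}$$
The second relation follows by summing the differences of $h(j)^2$.

Let $B_n(j)=\binom njb^ja^{n-j}$ for $0\le j\le n$, and $B_n(j)=0$ otherwise. Then $B_{n+1}=AB_n$ and $|\widehat B_n(t)|^2=(1-4ab\sin^2(t/2))^n$. Parseval's identity gives $|B_n|^2\sim(4\pi abn)^{-1/2}$ and $|\nabla B_n|^2\asymp n^{-3/2}$. Put
$$v_n=(1+1/n)^{1/2}B_n/|B_n|.$$
By (4.1), for $n\ge N$,
$$v_{n+1}=(1+\lambda_n)Av_n,\qquad\lambda_n\asymp1/n,\qquad|\nabla v_n|^2\asymp1/n. \tag{4.2}$$
The de Moivre–Laplace local limit theorem gives, uniformly in $j$,
$$n^{1/4}v_n(j)=G\Big(\frac{j-bn}{\sqrt n}\Big)+o(1),\qquad G(y)=(\pi ab)^{-1/4}e^{-y^2/(2ab)}. \tag{4.3}$$
In particular, $v_n\rightharpoonup0$. Note also that $\sum_jv_n(j)\asymp n^{1/4}$.

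**Step 2. An almost invariant functional.** Fix a smooth even function $g\ge0$, not identically zero, with support in $[-1,1]$. Put $\mathbf g(y)=(g(y),yg(y))\in\mathbb R^2$. For $m\ge1$, let $I_m=\{j\in\mathbb Z:|j-bm|\le3\sqrt m\}$ and
$$L_mh=m^{-1/4}\sum_jh(j)\,\mathbf g\Big(\frac{j-bm}{\sqrt m}\Big),\qquad p_m(h)=m^{-1/4}\sum_{j\in I_m}|h(j)|.$$
Taylor's formula gives
$$|L_mh|\lesssim p_m(h),\quad|L_m\nabla h|\lesssim m^{-1/2}p_m(h),\quad|L_{m+1}Ah-L_mh|\lesssim m^{-1}p_m(h). \tag{4.4}$$
For the last estimate, observe that the coefficient of $h(j)$ in $L_{m+1}Ah$ is
$$(m+1)^{-1/4}\Big\{a\,\mathbf g\Big(\frac{j-bm-b}{\sqrt{m+1}}\Big)+b\,\mathbf g\Big(\frac{j-bm+a}{\sqrt{m+1}}\Big)\Big\},$$
in which the first order terms cancel.

We have $p_m(h)\lesssim m^{1/4}|h|_\infty$ and $p_m(h)^2\lesssim\sum_{j\in I_m}h(j)^2$. If $I_m$ meets $I_{m'}$, then $|\sqrt m-\sqrt{m'}|\le3/b$. Hence $\sum_{m:\,j\in I_m}m^{-1/2}\lesssim1$ for every $j$, and
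$$\sum_mm^{-1/2}p_m(h)^2\lesssim|h|^2. \tag{4.5}$$

Put $\Gamma(t)=(\Gamma_1(t),\Gamma_2(t))=\int G(y+t)\mathbf g(y)\,dy$ and $t_{mn}=b(m-n)/\sqrt n$. Then
$$\sup_m|L_mv_n-\Gamma(t_{mn})|\to0\qquad(n\to\infty). \tag{4.6}$$
Indeed, fix a large $t_0$. For $|t_{mn}|\le t_0$, the convergence follows from (4.3) by Riemann sums. For $|t_{mn}|>t_0$ and large $n$, the set $I_m$ has distance at least $(t_0/2-3)\sqrt n$ from $bn$. Since $v_n(j)^2\lesssim B_n(j)$, Chebyshev's inequality gives $|L_mv_n|\lesssim1/t_0$. Finally, $\Gamma(t)\to0$ as $|t|\to\infty$.

We have $\Gamma_1>0$. The quotient $\Gamma_2(t)/\Gamma_1(t)$ is the mean of the probability density proportional to $g(y)G(y)e^{-ty/(ab)}$, so it is odd and strictly decreasing in $t$. Put
$$\kappa=|\Gamma_2(1)|/\Gamma_1(1),\qquad\eta=\tfrac1{20}\min_{|t|\le2}\Gamma_1(t).$$
Choose smooth even functions $\chi,\theta\ge0$ such that $\chi(0)>0$, $\chi=0$ outside $[-\kappa,\kappa]$, $\theta=0$ on $[-\eta,\eta]$, and $\theta=1$ outside $[-2\eta,2\eta]$. For $r>0$ and $\xi\in\mathbb R^2$, put
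$$\phi_r(\xi)=\xi_1\,\chi(\xi_2/\xi_1)\,\theta(\xi_1/r),\qquad\phi=\phi_1,$$
with value $0$ when $\xi_1=0$. Thus $\phi_r(\xi)=r\phi(\xi/r)$. The function $\phi$ is odd and smooth, vanishes near $0$, and has bounded first and second derivatives.

There is $\varepsilon_0\in(0,\eta/4]$ such that, for all $r\in[\frac12,4]$,
$$\phi_r(\xi)=\phi(\xi)\ \text{ if }\operatorname{dist}(\xi,\Gamma(\mathbb R))\le2\varepsilon_0,\qquad\phi_r(\xi)=0\ \text{ if }|\xi|\le2\varepsilon_0. \tag{4.7}$$
To see this, let $\xi$ be close to $\Gamma(t)$. For $|t|\le2$, the factor $\theta(\xi_1/r)$ equals $1$. For large $|t|$, it equals $0$. On the remaining compact range of $t$, the factor $\chi(\xi_2/\xi_1)$ equals $0$.

Choose $M$ with $|\Gamma(t)|\le\varepsilon_0/2$ for $|t|\ge M$, and put $K_n=\{m:|t_{mn}|\le M+1\}$. By (4.3), (4.6) and $|v_{n+1}-v_n|\to0$, the following hold for $n\ge N$ and $i=0,1$:

(a) $\operatorname{dist}(L_mv_{n+i},\Gamma(\mathbb R))\le\varepsilon_0$ for all $m$;

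(b) $|L_mv_{n+i}|\le\varepsilon_0$ if $m\notin K_n$ or $m$ is an endpoint of $K_n$;

(c) if $m\in K_n$, then $n/2\le m\le2n$ and $v_n\gtrsim m^{-1/4}$ on $I_m$.

Now put $c_m=w_m/\sqrt m$, so that $|c_{m+1}-c_m|\lesssim m^{-3/2}$, and define
$$\Phi(h)=\sum_{m\ge1}c_m\phi(L_mh),\qquad\Phi_r(h)=r\Phi(h/r)=\sum_{m\ge1}c_m\phi_r(L_mh).$$
The sums are locally finite, since the $L_m$ are uniformly bounded and $L_mh\to0$. So $\Phi$ is smooth and odd, and it vanishes near $0$. By (4.5), its second derivative is bounded. From (b), (4.6) and the slow variation of $\{w_n\}$,
$$\Phi(v_n)=\gamma w_n+o(1),\qquad\gamma=b^{-1}\int\phi(\Gamma(t))\,dt>0. \tag{4.8}$$

We also have
$$|\Phi(Ah)-\Phi(h)|\lesssim|\nabla h|^2\qquad(|h|\le4). \tag{4.9}$$
Indeed, by (4.4), the term $c_{m+1}\phi(L_{m+1}Ah)-c_m\phi(L_mh)$ is $O(m^{-3/2}p_m(h))$, and it vanishes unless $p_m(h)\gtrsim1$. In that case, (4.1) gives $1\lesssim m|h|_\infty^4\lesssim m|\nabla h|^2$. So this term is always $O(|\nabla h|^2m^{-1/2}p_m(h)^2)$, and we sum by (4.5). The remaining term $c_1\phi(L_1Ah)$ is bounded and vanishes unless $|\nabla h|\gtrsim1$.

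**Step 3. The norm.** Fix a smooth even function $\psi$ with compact support and $\psi=1$ on $[-4,4]$. For $z=(h,s)\in H$, define
$$\Lambda(z)=\psi(s/|h|)\,\Phi_{|h|}(h),\qquad Q(z)=|h|^2+(s-\delta\Lambda(z))^2,$$
where $\Lambda(0,s)=0$. The function $\Lambda$ is odd, homogeneous of degree one and smooth off the origin. Its first two derivatives are bounded on the unit sphere, because $|h|\asymp|z|$ on its support. Hence
$$Q(z)=|z|^2+\delta\Psi(z),\qquad\Psi=-2s\Lambda+\delta\Lambda^2,$$
where $\Psi$ is even and homogeneous of degree two, and its derivative is Lipschitz on $H$ with constant $O(1)$. It follows that
$$Q(y+z)+Q(y-z)-2Q(y)=(2+O(\delta))|z|^2.$$
For small $\delta$, therefore, $Q$ is convex and $\|z\|=Q(z)^{1/2}$ is a norm satisfying (i).

Put $S(h,s)=(Ah,s)$. Then
$$|\Psi(Sz)-\Psi(z)|\lesssim|\nabla h|^2. \tag{4.10}$$
To check this, we may assume $|h|=1$. Both terms vanish for large $|s|$, so we may assume $|s|\lesssim1$. The estimate is then clear if $|\nabla h|\ge1$. Otherwise $r=|Ah|$ lies in $[\frac12,1]$ and $1-r\lesssim|\nabla h|^2$. Since $\psi(s/r)\Phi_r(Ah)$ is Lipschitz in $r$ on this interval, (4.10) follows from (4.9).

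**Step 4. Moves.** Put
$$C=\{(h,s):h\ge0,\ |h|\le2,\ |s|\le1\},\qquad x_n=(v_n,\delta\Phi(v_n))\quad(n\ge N).$$
Then $SC\subset C$, and $x_n\in C$ for small $\delta$. We call a pair $(y,Sy)$ with $y\in C$ a *linear move*, and $(x_n,x_{n+1})$ the *$n$-th special move*.

Consider any two moves $((h_0,s_0),(h_1,s_1))$ and $((k_0,s'_0),(k_1,s'_1))$, possibly equal. We have $h_1=(1+\lambda)Ah_0$ and $k_1=(1+\mu)Ak_0$, where each of $\lambda,\mu$ is $0$ or one of the $\lambda_n$. By (4.2) and (4.9),
$$|h_1-Ah_0|\lesssim|\nabla h_0|^2,\qquad|s_1-s_0|\lesssim\delta|\nabla h_0|^2,\qquad|h_1-h_0|\lesssim|\nabla h_0|, \tag{4.11}$$
and likewise for the second move.

For an array $f=(f_{ij})_{i,j\in\{0,1\}}$, put
$$\begin{aligned}[f]&=af_{10}+af_{01}+(1-2a)f_{00}-f_{11}\\&=b(f_{00}-f_{11})-a(f_{11}-f_{10}-f_{01}+f_{00}).\end{aligned} \tag{4.12}$$
Define
$$z_{ij}=(h_i-k_j,\,s_i-s'_j),\qquad r_{ij}=|h_i-k_j|,\qquad Y_{ij}=s_i-s'_j-\delta\Lambda(z_{ij}),$$
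so that $Q(z_{ij})=r_{ij}^2+Y_{ij}^2$. Put $D=[r^2]$ and $\sigma=\langle h_0,k_0\rangle\in[0,4]$. Expansion gives
$$D=b(|h_0|^2-|h_1|^2)+b(|k_0|^2-|k_1|^2)+2\langle h_1-ah_0,k_1-ak_0\rangle-2b^2\sigma.$$
Since $h_1-ah_0\ge(1+\lambda)bRh_0\ge0$, and similarly for $k$, we obtain
$$D\ge b(|h_0|^2-|h_1|^2)+b(|k_0|^2-|k_1|^2)+2b^2(\lambda+\mu)\sigma. \tag{4.13}$$
Here $|h_0|^2-|h_1|^2$ equals $ab|\nabla h_0|^2$ for a linear move and $1/(n(n+1))$ for the $n$-th special move. We claim that
$$|[Y^2]|\lesssim\delta D. \tag{4.14}$$
For small $\delta$, this implies
$$[Q(z_{ij})]\ge D/2\ge0. \tag{4.15}$$

**Step 5. Proof of (4.14).** We first prove a global estimate and a local one.

We have $Y_{ij}^2=(s_i-s_j')^2+\delta\Psi(z_{ij})$. Use the second form of (4.12). The difference $\Psi(z_{00})-\Psi(z_{11})$ is controlled by (4.10) and (4.11). The mixed difference of $\Psi(z_{ij})$ is $O(|\nabla h_0||\nabla k_0|)$, since $\Psi$ has a Lipschitz derivative. Together with the bounds (4.11) for $s_1-s_0$ and $s_1'-s_0'$, this gives
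$$|[Y^2]|\lesssim\delta(|\nabla h_0|^2+|\nabla k_0|^2). \tag{4.16}$$

For an array $f$, put $\operatorname{osc}f=\max f_{ij}-\min f_{ij}$ and $\nu(f)=|[f]|+(\operatorname{osc}f)^2$. Adding a constant does not change $\nu$, and $\nu(f+f')\le2\nu(f)+2\nu(f')$. By Taylor's formula, $\nu(q(f))\lesssim\nu(f)$ whenever $q'$ and $q''$ are $O(1)$ on an interval containing the entries of $f$. Since $Y$ is bounded, (4.14) follows whenever $\nu(Y)\lesssim\delta D$.

For the local estimate, let the first move be the $n$-th special move. By (c), (4.4) and $k_0\ge0$,
$$|L_mk_j|\lesssim p_m(k_0)\lesssim\sigma\qquad(m\in K_n,\ j=0,1). \tag{4.17}$$
Put $\omega(\xi,\zeta)=\phi(\xi)-\phi(\xi-\zeta)$ and $U_{ij}=\sum_{m\in K_n}c_m\,\omega(L_mh_i,L_mk_j)$. We show that
$$\nu(U)\lesssim D\quad\text{if }|L_mk_j|\le\varepsilon_0\text{ for }m\in K_n\text{ and }j=0,1. \tag{4.18}$$
We have
$$|\omega(\xi,\zeta)|\lesssim|\zeta|,\qquad|\omega(\xi,\zeta)-\omega(\xi',\zeta')|\lesssim|\zeta||\xi-\xi'|+|\zeta-\zeta'|.$$
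Also $\sum_{K_n}|c_m|\lesssim1$ and $\sum_{K_n}|c_{m+1}-c_m|\lesssim1/n$. For $m\in K_n$, (4.2), (4.4) and (4.17) give
$$\begin{aligned}|L_m(h_1-h_0)|&\lesssim n^{-1/2},&|L_m(k_1-k_0)|&\lesssim(n^{-1/2}+\mu)\sigma,\\|L_{m+1}h_1-L_mh_0|&\lesssim n^{-1},&|L_{m+1}k_1-L_mk_0|&\lesssim(n^{-1}+\mu)\sigma.\end{aligned}$$
The first line yields
$$\operatorname{osc}U\lesssim(n^{-1/2}+\mu)\sigma,\qquad|U_{11}-U_{10}-U_{01}+U_{00}|\lesssim n^{-1/2}(n^{-1/2}+\mu)\sigma.$$
The summands of $U_{ij}$ vanish at the endpoints of $K_n$, by (b) and (4.7). So we may compare the $(m+1)$-th summand of $U_{11}$ with the $m$-th summand of $U_{00}$. The second line then yields $|U_{11}-U_{00}|\lesssim(n^{-1}+\mu)\sigma$. Thus $\nu(U)\lesssim(n^{-1}+\mu)\sigma$, and (4.18) follows from (4.13).

We now fix a small constant $\varepsilon_1>0$, depending only on $a$ and subject to the requirements below. By symmetry, there are three cases.

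*Case 1: both moves are linear.* Then (4.14) follows from (4.13) and (4.16).

*Case 2: the first move is the $n$-th special move and the second is linear.* Here $D\gtrsim n^{-2}+|\nabla k_0|^2$. If $|\nabla k_0|^2\ge\varepsilon_1/n$, then (4.16) suffices.

Otherwise, (4.1) gives $|k_j|_\infty\le2(\varepsilon_1/n)^{1/4}$. Consequently $\langle h_i,k_j\rangle\lesssim\varepsilon_1^{1/4}$, and $|L_mk_j|\lesssim\varepsilon_1^{1/4}$ for $m\le2n/b$. For small $\varepsilon_1$, we therefore have $r_{ij}\in[\frac12,4]$ and $|L_mk_j|\le\varepsilon_0$ for these $m$. In particular, the factor $\psi$ in $\Lambda(z_{ij})$ equals $1$. For $m>2n/b$, we have $L_mh_i=0$, because $h_i$ is supported in $[0,n+1]$. By (4.7), (a) and (b),
$$\Lambda(z_{ij})=\sum_{m\in K_n}c_m\phi(L_mh_i-L_mk_j)-\Phi_{r_{ij}}(k_j)=\Phi(h_i)-U_{ij}-V_{ij},$$
where $V_{ij}=\Phi_{r_{ij}}(k_j)$. Since $s_i=\delta\Phi(h_i)$ and $s_1'=s_0'$, it follows that
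$$Y_{ij}=-s'_0+\delta(U_{ij}+V_{ij}).$$

By (4.9), $V_{ij}=q(r_{ij}^2)+O(|\nabla k_0|^2)$, where $q(t)=\sqrt t\,\Phi(k_0/\sqrt t)$ has bounded first and second derivatives on $[\frac14,16]$. Moreover,
$$\langle h_1-h_0,k_0\rangle=-b\langle h_0,\nabla^*k_0\rangle+O(1/n),$$
so $\operatorname{osc}(r^2)\lesssim n^{-1}+|\nabla k_0|$. Hence $\nu(r^2)\lesssim D$, and so $\nu(V)\lesssim D$. With (4.18), this gives $\nu(Y)\lesssim\delta D$.

*Case 3: the moves are the $n$-th and the $n'$-th special moves.* Here $D\gtrsim(1/n+1/n')\sigma$. If $\sigma\ge\varepsilon_1$, then (4.16) suffices.

Let $\sigma<\varepsilon_1$, with $\varepsilon_1$ small. By (4.17) and its counterpart with the moves interchanged, $|L_mk_j|\le\varepsilon_0$ on $K_n$ and $|L_mh_i|\le\varepsilon_0$ on $K_{n'}$. These two sets are disjoint, since (c) gives $p_m(k_0)\gtrsim1$ on $K_{n'}$. Also $r_{ij}\in[\frac12,4]$, since $r_{00}^2\ge2-2\sigma$ and $r_{ij}-r_{00}=O(N^{-1/2})$. Put $U'_{ij}=\sum_{m\in K_{n'}}c_m\,\omega(L_mk_j,L_mh_i)$. By (4.7), (a), (b) and the oddness of $\phi_r$,
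$$\Lambda(z_{ij})=(\Phi(h_i)-U_{ij})-(\Phi(k_j)-U'_{ij}).$$
Thus $Y=\delta(U-U')$. Applying (4.18) to the two moves in both orders, we get $\nu(Y)\lesssim\delta D$. This completes the proof of (4.14).

**Step 6. The mapping.** Let $\rho>0$ be small, and put $\theta_n(y)=\max\{0,\,1-n^2|y-x_n|/\rho\}$ for $n\ge N$. The supports of these functions are disjoint, since $|v_n|-|v_{n'}|\gtrsim n^{-2}$ for $n'>n$. They form a locally finite family, since $\{v_n\}$ has no strongly convergent subsequence. Hence
$$Ty=Sy+\sum_{n\ge N}\theta_n(y)(x_{n+1}-Sy)$$
defines a continuous mapping of $C$ into itself, with $T0=0$ and $Tx_n=x_{n+1}$.

We must show that
$$\Delta=aQ(y'-z)+aQ(y-z')+(1-2a)Q(y-z)-Q(y'-z')\ge0$$
for $y,z\in C$, $y'=Ty$ and $z'=Tz$. As a function of $y'$, the quantity $\Delta$ is the sum of $-b|y'|^2$, an affine function, and a function whose derivative has Lipschitz constant $O(\delta)$. So it is concave in $y'$ for small $\delta$, and likewise in $z'$. It therefore suffices to treat the cases $y'=Sy$ and $y'=x_{n+1}$ with $|y-x_n|\le\rho n^{-2}$, together with the corresponding cases for $z'$.

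In the first case, $(y,y')$ is a linear move. In the second, we replace $y$ by $x_n$. This changes $\Delta$ by $O(\rho n^{-2})$ and produces the $n$-th special move, for which $D\gtrsim n^{-2}$. We treat $z$ in the same way. For small $\rho$, (4.15) now gives $\Delta\ge0$. Thus $T$ is $a$-nonexpansive.

Finally, put $x=x_N$ and $e=(0,\delta\gamma)$. Since $T^nx=x_{N+n}$, $v_n\rightharpoonup0$ and $w_{N+n}-w_n\to0$, (4.8) gives $T^nx-w_ne\rightharpoonup0$. ☐

From Theorem 4.1, we deduce that Theorem 1.1 does not extend to generalized hybrid mappings, and that no change of summation method repairs it. Recall that a matrix is *regular* if it transforms every convergent real sequence into a sequence with the same limit.

**Theorem 4.2.** *Let $0<a<1$ and $0<\varepsilon<1$. There are a uniformly convex and uniformly smooth norm on $H$ satisfying Theorem 4.1(i), a bounded closed convex set $C$, a continuous $a$-nonexpansive mapping $T:C\to C$ with $F(T)\ne\emptyset$, and $x\in C$ such that $\frac1n\sum_{k=0}^{n-1}T^kx$ does not converge weakly. In particular, $T$ can be chosen nonspreading, or hybrid. The same holds for any regular matrix prescribed in place of the Cesàro matrix.*

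*Proof.* Apply Theorem 4.1 with $w_n=\sin\log n$. The Cesàro means of this sequence are $\frac12(\sin\log n-\cos\log n)+o(1)$, which diverge.

For a general regular matrix, we construct $w_n\in[0,1]$ inductively. Since $\sum1/n=\infty$, any finite initial segment with $|w_{n+1}-w_n|\le1/n$ extends to a sequence of the same kind which is eventually $1$. Some row of the matrix, as late as we wish, gives this sequence a value above $7/8$. Keep an initial segment so long that the rest of this row has absolute sum below $1/8$. Repeat with $0$ in place of $1$, and continue alternately. The transform of the resulting sequence is infinitely often above $3/4$ and infinitely often below $1/4$. Now apply Theorem 4.1. ☐

## 5 Strong Convergence Theorem

In this section, we prove Halpern's theorem for generalized hybrid mappings. The usual proof in Banach spaces uses the solutions of $z=tu+(1-t)Tz$, which the contraction principle no longer provides. Instead, we apply the minimization method of Reich [15] and Takahashi and Ueda [20] directly to the sequence (1.1), with the $\alpha_n$ as weights. We begin with a minimal set argument of the classical Goebel–Karlovitz kind.

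**Lemma 5.1.** *Every $a$-nonexpansive self-mapping $T$ of a nonempty bounded closed convex subset of a uniformly smooth Banach space $E$ has a fixed point.*

*Proof.* By weak compactness and Zorn's lemma, there is a minimal nonempty closed convex $T$-invariant set $K$. Applying Theorem 3.2 to an orbit and passing to a subsequence, we find an approximate fixed point sequence $\{y_n\}$ in $K$ with $y_n\rightharpoonup w\in K$. All limits below are taken along a fixed free ultrafilter.

By (2.4), the sublevel sets in $K$ of the continuous convex function $\tau(y)=\lim_n\|y-y_n\|^2$ are $T$-invariant. So $\tau$ has a constant value $r^2$ on $K$. Differentiating at $y_m$ in the direction $w-y_m$, we get
$$\lim_n\langle y_m-w,J(y_m-y_n)\rangle=0.$$
Put $f_m=J(y_m-w)$ and $g_{mn}=J(y_m-y_n)$. In the iterated limit $\lim_m\lim_n$, the numbers $\|f_m\|$, $\|g_{mn}\|$ and $\|y_m-y_n\|$ tend to $r$, while $\langle y_m-y_n,f_m+g_{mn}\rangle$ tends to $2r^2$. Since $E^*$ is uniformly convex, $\lim_m\lim_n\|f_m-g_{mn}\|=0$. Therefore
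$$r^2=\lim_m\langle y_m-w,f_m\rangle=\lim_m\lim_n\langle y_m-w,g_{mn}\rangle=0.$$
So $K$ is a single point. ☐

**Theorem 5.2.** *Let $C$ be a closed convex subset of a uniformly smooth Banach space or of a Hadamard space. Let $T:C\to C$ be $a$-nonexpansive, where $0<a<1$, with $F(T)\ne\emptyset$. If $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then the sequence (1.1) converges strongly to a point $z\in F(T)$. In the Banach case, $z$ is the unique fixed point satisfying*
$$\langle u-z,J(p-z)\rangle\le0\qquad\text{for all }p\in F(T). \tag{5.1}$$
*In the Hadamard case, $z$ is the fixed point nearest to $u$.*

*Proof.* For $p\in F(T)$, induction gives $d(x_n,p)\le\max\{d(x_1,p),d(u,p)\}$. So $\{x_n\}$ and $\{Tx_n\}$ are bounded, and $d(x_{n+1},Tx_n)\to0$. By Theorem 3.2, $\{x_n\}$ is an approximate fixed point sequence.

*The Banach case.* Fix a free ultrafilter $\mathcal U$. For a bounded real sequence $\{t_n\}$, put
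$$\mathrm M(t_n)=\lim_{l\to\mathcal U}\frac{\sum_{n\le l}\alpha_nt_n}{\sum_{n\le l}\alpha_n}.$$
This positive linear functional extends the ordinary limit.

Let $\{y_k\}$ be any approximate fixed point sequence, and put
$$\tau(y)=\lim_{k\to\mathcal U}\|y-y_k\|^2,\qquad\Theta(y)=\lim_{k\to\mathcal U}\langle y-u,J(y-y_k)\rangle.$$
We have $Tx_n-x_{n+1}=\alpha_n(x_{n+1}-u)+O(\alpha_n^2)$. Hence (2.4) and (2.1) give
$$\tau(x_n)\ge\tau(Tx_n)\ge\tau(x_{n+1})+2\alpha_n\Theta(x_{n+1})-O(\alpha_n^2).$$
Summing these inequalities and using $\alpha_n\to0$ and $\sum\alpha_n=\infty$, we obtain
$$\mathrm M(\Theta(x_{n+1}))\le0. \tag{5.2}$$

The function $\varphi(y)=\mathrm M(\|x_{n+1}-y\|^2)$ is continuous, convex and coercive. By (2.4), $\varphi(Ty)\le\varphi(y)$. So its minimizers on $C$ form a nonempty bounded closed convex $T$-invariant set. By Lemma 5.1, this set contains a fixed point $z$. Differentiating $\varphi$ at $z$ in the direction $u-z$, we get
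$$\mathrm M(\langle u-z,J(x_{n+1}-z)\rangle)\le0.$$
For the constant sequence $y_k=z$, inequality (5.2) reads
$$\mathrm M(\langle x_{n+1}-u,J(x_{n+1}-z)\rangle)\le0.$$
Adding the last two inequalities gives $\varphi(z)=0$.

We return to an arbitrary approximate fixed point sequence $\{y_k\}$. The function $\Theta$ is continuous and bounded on bounded sets. So for each $\varepsilon>0$, there is $c$ with $|\Theta(x_{n+1})-\Theta(z)|\le\varepsilon+c\|x_{n+1}-z\|^2$ for all $n$. From $\varphi(z)=0$ and (5.2), it follows that
$$\lim_{k\to\mathcal U}\langle u-z,J(y_k-z)\rangle=\Theta(z)\le0.$$
Constant sequences give (5.1). If $z$ and $z'$ both satisfy (5.1), adding the two inequalities gives $z=z'$. Subsequences of $\{x_n\}$ give $\limsup_n\langle u-z,J(x_n-z)\rangle\le0$. Finally, by (2.1),
$$\|x_{n+1}-z\|^2\le(1-\alpha_n)\|x_n-z\|^2+2\alpha_n\langle u-z,J(x_{n+1}-z)\rangle,$$
and Lemma 2.1 shows that $x_n\to z$.

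*The Hadamard case.* Since $d(Ty,p)\le d(y,p)$ for $p\in F(T)$ and geodesics are unique, $F(T)$ is closed and convex. Let $z$ be its point nearest to $u$. Choose a subsequence $\{y_k\}$ of $\{x_n\}$ with $d(u,y_k)\to\ell=\liminf_nd(u,x_n)$. Let $q$ be the unique minimizer of $\limsup_kd(y_k,\cdot)^2$ on $C$. By (2.4), $Tq=q$.

For $\varepsilon>0$, the projection onto $\{y\in C:d(u,y)\le\ell+\varepsilon\}$ is nonexpansive and fixes $y_k$ for large $k$. By the uniqueness of the minimizer, it fixes $q$. Hence $d(u,z)\le d(u,q)\le\ell$. By (2.2),
$$d(x_{n+1},z)^2\le(1-\alpha_n)d(x_n,z)^2+\alpha_n\{d(u,z)^2-(1-\alpha_n)d(u,Tx_n)^2\}.$$
The expression in braces has upper limit $d(u,z)^2-\ell^2\le0$. Lemma 2.1 completes the proof. ☐

We can now answer the question of Hojo and Takahashi [10], which is the Hilbert space case of the following theorem.

**Theorem 5.3.** *Let $C$ be a closed convex subset of a uniformly smooth Banach space or of a Hadamard space, and let $T:C\to C$ be generalized hybrid with $F(T)\ne\emptyset$. Suppose that $\alpha_n\to0$ and $\sum\alpha_n=\infty$. If $T$ is nonexpansive, suppose also that $\sum|\alpha_{n+1}-\alpha_n|<\infty$. Then the sequence (1.1) converges strongly to a fixed point of $T$.*

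*Proof.* If $T$ is nonexpansive, this is Theorem 1.2. Otherwise, Theorem 3.3 shows that Theorem 5.2 applies. ☐

**Remark.** The norm in Theorem 4.1 is built for the purpose. Our results do not decide whether the conclusion of Theorem 1.1 holds for generalized hybrid mappings in $L^p[0,1]$, $1<p<\infty$, $p\ne2$, with its usual norm.

## References

[1] K. Aoyama, *Fixed point and ergodic theorems for hybrid mappings*, RIMS Kôkyûroku **1820** (2012), 1–10 (in Japanese).

[2] K. Aoyama, Y. Kimura, W. Takahashi and M. Toyoda, *Approximation of common fixed points of a countable family of nonexpansive mappings in a Banach space*, Nonlinear Anal. **67** (2007), 2350–2360.

[3] K. Aoyama and F. Kohsaka, *Fixed point theorem for α-nonexpansive mappings in Banach spaces*, Nonlinear Anal. **74** (2011), 4387–4391.

[4] J.-B. Baillon, *Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert*, C. R. Acad. Sci. Paris Sér. A-B **280** (1975), 1511–1514.

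[5] H. H. Bauschke and Tran Thanh Tung, *Cesàro means of firmly nonexpansive iterates need not converge strongly*, arXiv:2605.25491.

[6] R. E. Bruck, *A simple proof of the mean ergodic theorem for nonlinear contractions in Banach spaces*, Israel J. Math. **32** (1979), 107–116.

[7] F. Cianciaruso, G. Marino, A. Rugiano and B. Scardamaglia, *On strong convergence of Halpern's method using averaged type mappings*, arXiv:1405.0856.

[8] A. Genel and J. Lindenstrauss, *An example concerning fixed points*, Israel J. Math. **22** (1975), 81–86.

[9] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc. **73** (1967), 957–961.

[10] M. Hojo and W. Takahashi, *Weak and strong convergence theorems for generalized hybrid mappings in Hilbert spaces*, Sci. Math. Jpn. Online **e-2009**, 593–602.

[11] M.-H. Hsu, W. Takahashi and J.-C. Yao, *Generalized hybrid mappings in Hilbert spaces and Banach spaces*, Taiwanese J. Math. **16** (2012), 129–149.

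[12] P. Kocourek, W. Takahashi and J.-C. Yao, *Fixed point theorems and weak convergence theorems for generalized hybrid mappings in Hilbert spaces*, Taiwanese J. Math. **14** (2010), 2497–2511.

[13] Y. Kurokawa and W. Takahashi, *Weak and strong convergence theorems for nonspreading mappings in Hilbert spaces*, Nonlinear Anal. **73** (2010), 1562–1568.

[14] S. Reich, *Weak convergence theorems for nonexpansive mappings in Banach spaces*, J. Math. Anal. Appl. **67** (1979), 274–276.

[15] S. Reich, *Strong convergence theorems for resolvents of accretive operators in Banach spaces*, J. Math. Anal. Appl. **75** (1980), 287–292.

[16] S. Saejung, *Halpern's iteration in CAT(0) spaces*, Fixed Point Theory Appl. **2010**, Article ID 471781.

[17] N. Shioji and W. Takahashi, *Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces*, Proc. Amer. Math. Soc. **125** (1997), 3641–3645.

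[18] T. Suzuki, *Reich's problem concerning Halpern's convergence*, Arch. Math. (Basel) **92** (2009), 602–613.

[19] T. Suzuki, *Fixed point theorems for a new nonlinear mapping similar to a nonspreading mapping*, Fixed Point Theory Appl. **2014**, Article 47.

[20] W. Takahashi and Y. Ueda, *On Reich's strong convergence theorems for resolvents of accretive operators*, J. Math. Anal. Appl. **104** (1984), 546–553.

[21] R. Wittmann, *Approximation of fixed points of nonexpansive mappings*, Arch. Math. (Basel) **58** (1992), 486–491.
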